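# A short proof of the convergence of Bayes map iterated filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Nguyen's theorem that Bayes map iterated filtering, with a smooth strongly concave log-likelihood and summable perturbation variances, converges almost surely to the maximum likelihood estimator. The proof uses one moment inequality twice. It needs no expansion of the Bayes map, no supermartingale theorem and no limit theorem for data cloning. It applies to every initial distribution and every joint law of the iterates.

*Keywords:* Iterated filtering, Bayes map, Data cloning, Almost sure convergence, Jensen's inequality

## 1. Introduction

Many partially observed dynamic models are easy to simulate even though their transition densities cannot be evaluated. Iterated filtering (Ionides et al., 2006, 2011) maximizes the likelihood of such a model by filtering the data repeatedly while randomly perturbing the parameter. Ionides et al. (2015) recast the method as a perturbed form of data cloning (Lele et al., 2007). For the version with one Gaussian perturbation before each Bayes update, Nguyen (2016, Theorem 11) gave an almost sure convergence theorem under strong concavity. That proof combines a perturbation expansion of the Bayes map, a multistep comparison with the unperturbed map, an interpolation through tilted measures, the Robbins–Siegmund theorem and the limit theorem for data cloning.

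Later work establishes concentration under different hypotheses. Gerber and Douc (2022) allow noisy, multimodal objectives by interspersing Student's $t$ perturbations. Chen et al. (2024) treat state-space models with a compact parameter set, and Wheeler et al. (2025) treat panel models, including marginalized Bayes maps with Gaussian likelihoods. Recursions of the same form were studied earlier in global random search (Zhigljavsky, 1991) and for evolutionary algorithms (Qi and Palmieri, 1994).

This note proves Nguyen's theorem from Taylor's formula, Jensen's inequality and a telescoping sum. The simplification comes from following the $L^p$ norms of the likelihood. Each iteration shifts the exponent $p$ by one at a cost that does not depend on $p$, so there are no remainder terms to propagate.

We keep two ideas from Nguyen (2016): restarting the recursion at a late time, and summing the variances gained in the Bayes updates. In the form used here, the variance identity is Fisher's (1930) fundamental theorem of natural selection. The fact that reweighting shifts moments is also classical in selection–mutation models (see, e.g., Kingman, 1978).

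Section 2 fixes the notation and the meaning of the convergence statement. Section 3 gives the assumptions and the complete proof.

## 2. Problem definition

Let $f_{XY}(x,y;\theta)$, $\theta\in\mathbb R^d$, be the joint density of a latent variable $X$ and an observation $Y$. For fixed data $y$, we seek the maximizer $\theta_\star$ of
$$
\ell(\theta)=\log\int f_{XY}(x,y;\theta)\,dx .
$$
The integral form of $\ell$ plays no part below. We write $\mu(f)=\int f\,d\mu$ and work with the relative likelihood
$$
g(\theta)=e^{\ell(\theta)-\ell(\theta_\star)}\in(0,1].
$$

Data cloning repeatedly reweights a distribution by $g$. Bayes map iterated filtering adds noise before each reweighting. Given a probability measure $\pi_0$ on $\mathbb R^d$ and scales $\sigma_n>0$, define for $n\ge1$
$$
\mu_n=\pi_{n-1}*N(0,\sigma_n^2I_d),\qquad z_n=\mu_n(g),\qquad \pi_n(f)=\frac{\mu_n(gf)}{z_n}. \tag{1}
$$
This is the recursion $\pi_n=B_n(\pi_{n-1})$ of Nguyen (2016, equation (3)). Note that $0<z_n\le1$, and that $\mu_n$, being a Gaussian convolution, has an everywhere positive density.

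The aim is to show that random variables $\Theta_n\sim\pi_n$ converge almost surely to $\theta_\star$. Since (1) specifies only their marginal laws, we prove this in the strongest sense, namely for every joint law. It would not suffice to show that $E[\ell(\theta_\star)-\ell(\Theta_n)]\to0$, which is the last estimate in Nguyen (2016) and by itself gives only convergence in probability. The summable bound (6) below supplies the almost sure conclusion.

## 3. Main result

The hypotheses are Assumptions 6 and 7 of Nguyen (2016).

**Assumption 1.** *The function $\ell:\mathbb R^d\to\mathbb R$ is twice differentiable with maximizer $\theta_\star$. For some constants $0<\kappa\le L<\infty$, all eigenvalues of $\nabla^2\ell(\theta)$ lie in $[-L,-\kappa]$ at every $\theta$.*

**Assumption 2.** *The perturbation variances satisfy $\sum_n\sigma_n^2<\infty$.*

Under Assumption 1, Taylor's formula and $\nabla\ell(\theta_\star)=0$ give, for all $\theta,v\in\mathbb R^d$,
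$$
\ell(\theta+v)\ge\ell(\theta)+\nabla\ell(\theta)\cdot v-\tfrac L2\|v\|^2, \tag{2}
$$
$$
\tfrac\kappa2\|\theta-\theta_\star\|^2\le-\log g(\theta). \tag{3}
$$
Put $\delta_n=Ld\,\sigma_{n+1}^2/2$, so that $\sum_n\delta_n<\infty$ under Assumption 2. We begin with the moment inequality.

**Lemma 3.** *Under Assumption 1, for all integers $n,p\ge1$,*
$$
\mu_{n+1}(g^p)\ge e^{-p\delta_n}\,\frac{\mu_n(g^{p+1})}{z_n}. \tag{4}
$$

*Proof.* Let $V\sim N(0,\sigma_{n+1}^2I_d)$, so that $EV=0$ and $\frac L2E\|V\|^2=\delta_n$. By (2) and Jensen's inequality,
$$
E\,g(\theta+V)^p\ge g(\theta)^p\,E\exp\Big\{p\,\nabla\ell(\theta)\cdot V-\tfrac{pL}2\|V\|^2\Big\}\ge e^{-p\delta_n}g(\theta)^p .
$$
Integrate with respect to $\pi_n(d\theta)$ and use (1). $\square$

**Lemma 4.** *Under Assumptions 1 and 2, $z_n\to1$.*

*Proof.* Let $a_{n,p}=\mu_n(g^p)^{1/p}$. Jensen's inequality gives $z_n=a_{n,1}\le a_{n,p+1}$. Using this bound in the denominator of (4) and taking $p$th roots, we obtain
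$$
a_{n+1,p}\ge e^{-\delta_n}a_{n,p+1}. \tag{5}
$$
Fix $N\ge1$ and $r\in(0,1)$. Applying (5) $k$ times yields
$$
z_{N+k}=a_{N+k,1}\ \ge\ e^{-\sum_{j\ge N}\delta_j}\,a_{N,k+1}\ \ge\ e^{-\sum_{j\ge N}\delta_j}\;r\,\mu_N(g>r)^{1/(k+1)} .
$$
The set $\{g>r\}$ is open and contains $\theta_\star$, so $\mu_N(g>r)>0$. Letting $k\to\infty$ therefore gives
$$
\liminf_{n\to\infty}z_n\ge r\,e^{-\sum_{j\ge N}\delta_j}.
$$
Now let $r\uparrow1$ and $N\to\infty$, and recall that $z_n\le1$. $\square$

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\pi_0$ be any probability measure on $\mathbb R^d$. If $\Theta_1,\Theta_2,\dots$ are random variables on a common probability space with $\Theta_n\sim\pi_n$, then $\Theta_n\to\theta_\star$ almost surely.*

*Proof.* Since $\mu_n(g^2)/z_n\le1$ and $e^{-\delta_n}\ge1-\delta_n$, the case $p=1$ of (4) gives $z_{n+1}\ge\mu_n(g^2)/z_n-\delta_n$. Hence, by (1) and $g\le1$,
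$$
\begin{aligned}
E\big(g(\Theta_n)-z_n\big)^2
&=\frac{\mu_n\big(g\,(g-z_n)^2\big)}{z_n}
\le\frac{\mu_n\big((g-z_n)^2\big)}{z_n}\\
&=\frac{\mu_n(g^2)}{z_n}-z_n
\le z_{n+1}-z_n+\delta_n .
\end{aligned}\tag{6}
$$
The differences $z_{n+1}-z_n$ telescope, so
$$
E\sum_{n\ge1}\big(g(\Theta_n)-z_n\big)^2\le1+\sum_{n\ge1}\delta_n<\infty .
$$
The random series is thus almost surely finite, and its terms tend to zero. By Lemma 4, $g(\Theta_n)\to1$ almost surely. Inequality (3) then gives $\Theta_n\to\theta_\star$ almost surely. $\square$

Theorem 11 of Nguyen (2016) is the case of absolutely continuous $\pi_0$.

**Remark 6.** Convergence in mean follows as well. From (3), the inequality $-x\log x\le1-x$ and Lemma 4,
$$
\tfrac\kappa2E\|\Theta_n-\theta_\star\|^2\le E\big[\ell(\theta_\star)-\ell(\Theta_n)\big]=\frac{\mu_n(-g\log g)}{z_n}\le\frac{1-z_n}{z_n}\longrightarrow0 .
$$

**Remark 7.** Concavity entered the proof of Theorem 5 only in its last sentence, to pass from $g(\Theta_n)\to1$ to $\Theta_n\to\theta_\star$. The theorem therefore holds, with the same proof, for any twice differentiable $\ell$ such that $\nabla^2\ell\succeq-LI_d$ everywhere and $\sup_{\|\theta-\theta_\star\|>\varepsilon}\ell(\theta)<\ell(\theta_\star)$ for every $\varepsilon>0$. In particular, $\ell$ may have other local maxima.
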